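# Deep Batch-Normalized Networks Are Blind to the Labels for Exponentially Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A single batch normalization (BN) layer is known to block a few terms of the loss in back-propagation. We prove that a deep stack of BN layers blocks learning itself. Consider a plain BN–ReLU network of depth $L$ and polynomial width, trained by noisy clipped SGD on nearly orthonormal inputs. It stays at chance level for $e^{\Omega(L)}$ steps, for every labeling, loss, learning rate and weight decay. For symmetric losses and balanced labels, this remains true when gradient explosion is removed by normalizing each layer's gradient. The result establishes, in the noisy-SGD model, the conjecture of He et al. that deep plain networks converge exponentially slowly. With identity shortcuts, or with layer normalization in place of BN, one step of the same algorithm learns a task on which the plain network needs exponentially many.

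## 1 Introduction

Batch normalization [1] was introduced to make deep networks easier to train, but it also discards information. Zhou et al. [2] showed that one BN layer removes from the gradient the shared first-order term of the loss and the shared diagonal second-order terms. Their underlying question was which signals a network with BN is able to learn. An identity for one backward pass cannot settle this, because the remaining terms may be enough for learning.

The best-known instance of that question is the degradation problem. He et al. [3, Section 4.1] observed that plain networks with BN reach a higher *training* error as they get deeper, although neither activations nor gradients vanish. They conjectured that such networks have "exponentially low convergence rates". **We prove that noisy SGD needs a number of steps exponential in the depth before the output of a plain BN–ReLU network depends noticeably on the labels.** The width is finite, every layer is trained, and the weights may move arbitrarily far from their initial values.

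We consider two cases. In the first, the whole gradient is clipped, and the loss and labels are arbitrary. In the second, the gradient of each layer is rescaled separately, so that gradient explosion plays no role. There we assume a symmetric loss and balanced labels.

Theorems 1, 2 and 3 give the following conclusions.

**1.** *At Gaussian weights, the mean update of the entire network is exponentially small in the depth.*

**2.** *The network stays at chance level for exponentially many steps, whatever the learning rate.*

**3.** *Identity shortcuts or layer normalization reduce this time to one step on a linearly separable task.*

Our model adds Gaussian noise to the updates, as is usual in lower bounds for gradient methods. It has no momentum, and the affine parameters of BN are fixed. We do not settle the conjecture without these restrictions.

## 2 Related work

Balduzzi et al. [4] argued that gradients of deep plain networks "shatter" at initialization. The closest work on BN is the mean-field theory of Yang et al. [5]. At infinite width, they found the symmetric fixed point of the batch covariance, its local stability, and the decorrelation of different batches. Assuming gradient independence, they also computed the rate of gradient explosion. Parts of our Lemma 4 rederive their calculations.

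At finite width, Daneshmand et al. [6] studied linear BN networks, and Joudaki et al. [7] treated nonlinear ones under an assumption of geometric ergodicity. Soleymani et al. [8] constructed BN networks with exponentially large Lipschitz constants. None of these results bounds the length of a training run from below.

Shamir [9] proved an exponential lower bound for deep linear networks of width one. Unnormalized ReLU networks of sufficiently large polynomial width train in polynomial time [10]. Lower bounds for noisy gradient descent [11, 12, 13] concern difficult targets such as high-degree parities. From that line of work we take the comparison with an uninformed process, and from [13] the use of the mean gradient at Gaussian weights. In our setting the architecture is the obstacle, and even a single input coordinate is hard to learn.

The proofs also use Gaussian conditioning [14] and the weighted-norm proof of Harris' theorem [15]. Lemma 3 is a discrete Gaussian analogue of Cordes' perturbation argument for elliptic equations [16].

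## 3 Blindness of deep BN networks

Fix the batch size $n\ge6$ and the number of outputs $q$. Constants $c,C>0$ depend only on $n$ and $q$. The norm $\|\cdot\|$ is Euclidean or Frobenius. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $V=\mathbf 1^\perp$, and let $k=n-1$.

The operation $\mathrm{BN}(z)=\sqrt n\,Pz/\|Pz\|$ acts on each row of a matrix. On a mini-batch $X\in\mathbb R^{d\times n}$, the plain network of width $m$ and depth $L$ computes

$$H_0=X,\qquad Z_l=W_lH_{l-1},\qquad H_l=\mathrm{ReLU}(\mathrm{BN}(Z_l))\quad(1\le l\le L),\qquad o=W_{L+1}H_L\in\mathbb R^{q\times n}.\tag{1}$$

We set $\mathrm{ReLU}'(0)=0$, and we set BN and its derivative to zero when $Pz=0$. Let $\nabla=(\nabla_1,\dots,\nabla_{L+1})$ be the gradient of $\mathrm{Loss}(o,y)$ with respect to the weights.

**Training.** The entries of $W^0$ are independent $N(0,v_0)$ variables, with $v_0>0$. Each step draws $b\ge1$ independent labeled mini-batches from a distribution $\mathcal D$ and sets

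$$W^{t+1}=(1-\lambda)W^t-\eta\Big(\frac1b\sum_{i=1}^bG(W^t;X^{t,i},y^{t,i})+\sigma\xi^t\Big),\qquad \sigma\ge\frac2{\sqrt b}.\tag{2}$$

Here $\xi^t$ is a fresh standard Gaussian, while $\eta>0$ and $\lambda\in[0,1)$ are arbitrary. The update $G$ has one of two forms.

- **Case 1: the whole gradient is clipped.** Here $G=\nabla/\max(\vartheta,\|\nabla\|)$ for some $\vartheta>0$. The loss and the labels are arbitrary, so multi-class cross-entropy is included.

- **Case 2: each layer is rescaled separately.** Here $G=(\Phi_l(\nabla_l))_l$, where the $\Phi_l$ are odd measurable maps with $\sum_l\sup\|\Phi_l\|^2\le1$. This covers layerwise clipping, normalization, sign updates and orthogonalized updates. We assume that $y$ and $-y$ have the same law, and that the loss is *symmetric*, meaning that $\partial_o\mathrm{Loss}(o,y)$ is odd in $y$.

The correlation and sigmoid losses are symmetric. So is the squared loss $\|\mathrm{BN}(o)-y\|^2$, because BN blocks its quadratic term [2, Theorem 2].

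**Data.** For two batches $X,X'$, let $K_0$ be the Gram matrix of $[XP,X'P]$, viewed as an operator on $V\oplus V$. Write $s_{\min}$ for the least singular value, and put

$$\mathcal K=\{K\succeq0:\ K_{11}=K_{22}=I,\ \ s_{\min}(K_{12})\le1/2\}.$$

We call the pair *admissible* if $K_0$ is within distance $r_0$ of $\mathcal K$. The constant $r_0>0$ is fixed in Appendix C. Let $\delta$ be the probability that two independent batches from $\mathcal D$ are not admissible. It does not depend on the labels.

**Example 1.** Suppose the inputs are independent and either $N(0,I/d)$ or uniform on $\{\pm d^{-1/2}\}^d$. Bernstein's inequality gives $\delta\le Ce^{-cd}$.

**Example 2.** Suppose a batch is a random $n$-subset of a training set of size $N$ with $|\langle x_i,x_{i'}\rangle-1_{i=i'}|\le r_0/(2n)$. Then $\delta\le1/\binom Nn$ (Appendix D). Our results then concern the training error.

**Measuring progress.** Fix any function $\mathrm{score}(o,y)\in[0,1]$, such as the accuracy on a batch. With $y^*$ an independent copy of $y$, define

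$$\mathrm{Adv}(W)=\mathbb E_{\mathcal D}\big[\mathrm{score}(o,y)-\mathrm{score}(o,y^*)\big],\qquad \bar G(W)=\mathbb E_{\mathcal D}\,G(W;X,y).$$

Thus $\mathrm{Adv}$ is the advantage over chance. Throughout,

$$j=\lceil L/2\rceil,\qquad \varepsilon=me^{-cL}+Le^{-cm}.$$

In Lemmas 1 and 2 and Theorem 1, the weights are i.i.d. centered Gaussians of any positive variance. Primes refer to the second batch, which passes through the same network.

**Lemma 1** *(proven in Appendix C).* There is a law $\pi$ such that, for every admissible pair, the law of $(H_j,H_j')$ is within total variation distance $C\varepsilon$ of $\pi$.

**Lemma 2** *(proven in Appendix C).* Fix an admissible pair, any labels and any loss.

(a) With probability at least $1-C\varepsilon$, we have $\|\nabla_{>j}\|\le Ce^{-cL}\|\nabla_{\le j}\|$.

(b) If $|\psi|\le1$ and $\psi$ is odd in each of its two arguments, then $|\mathbb E\,\psi(\nabla_{\le j},\nabla'_{\le j})|\le C\varepsilon$.

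**Theorem 1** *(proven in Appendix D).* In both cases,

$$\mathbb E_W\|\bar G(W)\|^2\le C(\delta+\varepsilon),\qquad \mathbb E_W\,\mathrm{Adv}(W)^2\le C(\delta+\varepsilon).$$

A small mean update does not yet imply slow training. Individual updates can have norm one, and their fluctuations could carry the weights to an atypical region. The next lemma rules this out, with constants independent of the number of parameters.

**Lemma 3** *(proven in Appendix C).* Let $\gamma$ be the standard Gaussian measure in any finite dimension. Let $U_0\sim\gamma$ and

$$U_{t+1}=\sqrt{1-s_t^2}\,U_t+s_t(\xi_t+\zeta_t),$$

where $s_t\in(0,1)$ is deterministic and $\xi_t\sim\gamma$ is independent of $(U_t,\zeta_t)$. Suppose that $\zeta_t$ is bounded and that, for a conditionally independent copy $\zeta_t'$,

$$\mathbb E[\zeta_t\mid U_t]=0,\qquad \mathbb E[e^{\langle\zeta_t,\zeta_t'\rangle}\mid U_t]\le7/6 .$$

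Then $U_t$ has a density $f_t$ with respect to $\gamma$, and

$$\sum_{t=0}^T\|f_t\|_{L^2(\gamma)}^2\le3(T+1)\prod_{t<T}\max\big(1,\,s_t^2/s_{t+1}^2\big).$$

**Theorem 2** *(main result, proven in Appendix D).* In both cases, for all $T\ge0$ and $\alpha>0$, the iterates (2) satisfy

$$\mathbb P\Big(\max_{t\le T}|\mathrm{Adv}(W^t)|\ge\alpha\Big)\le C\,(T+1)^{3/2}\Big(\frac1\alpha+\frac1\sigma\Big)\sqrt{\delta+me^{-cL}+Le^{-cm}}.$$

**Findings.** In Example 1, let $d\ge L$ and $L\le m\le\mathrm{poly}(L)$. Then any constant advantage requires $e^{\Omega(L)}$ steps. The exponent does not depend on the width, the labels, the learning rate or the weight decay. One may take $b=1$. If $b$ is large, $\sigma$ may even be exponentially small.

**The reason for blindness.** Subtracting the batch mean removes the component that all ReLU outputs share. Two different batches then decorrelate at a geometric rate, in both the forward and the backward pass. The upper layers forget the inputs, and the lower layers forget the sign of the error signal. At finite width the correlations stop decaying at order $m^{-1/2}$, which alone would give only a polynomial bound. Lemmas 1 and 2 show that these remaining fluctuations also carry exponentially little signal.

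**Discussion on the noise.** The condition $\sigma\sqrt b\ge2$ is a constant noise multiplier, as in differentially private SGD [17]. A direct comparison with pure noise would pay for the mini-batch fluctuations at every step, and Lemma 3 avoids that cost. The next section shows that the noise does not by itself prevent learning.

## 4 Comparison with shortcuts and layer normalization

We modify (1) in two ways, keeping the same parameters.

- **Residual BN network.** For $1\le l<L$, set $Z_{l+1}=Z_l+\kappa(nm)^{-1/2}W_{l+1}H_l$. The constant $\kappa=\kappa(n)$, defined in Appendix B, gives each branch unit variance. The branches are not shrunk with the depth.

- **Plain LN network.** Replace BN by layer normalization [18], which standardizes each column.

Let $q=1$, let the inputs be independent and uniform on $\{\pm d^{-1/2}\}^d$, and label $x$ by $\mathrm{sign}(x_1)$. Regard $o$ as a vector in $\mathbb R^n$. The accuracy is the expected fraction of indices with $y_i(Po)_i>0$.

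**Theorem 3** *(proven in Appendix E).* Let $d\ge CL^4$ and $m\ge(Ld)^C$. Use the loss $-\langle Po,y\rangle$ and the Case 2 rule with $\Phi_l=0$ for $l\le L$ and $\Phi_{L+1}(g)=g/\max(n\sqrt m,\|g\|)$. Take

$$v_0=1,\qquad\lambda=0,\qquad b=m,\qquad\sigma=2/\sqrt m,\qquad\eta=m^{1/4}.$$

After one step of (2), both modified networks have expected accuracy at least $0.9$.

**Corollary 1** *(proven in Appendix E).* Consider this task with $d=L^5$ and $m=L^{C}$, where $C$ is a suitable integer and $L$ is large.

(a) Some weights of the plain BN network classify correctly every batch that contains both labels.

(b) Train the plain BN network by any instance of (2) with $\sigma\ge e^{-cL}$. With probability at least $1-e^{-cL}$, its accuracy is at most $1/2+e^{-cL}$ during the first $e^{cL}$ steps.

(c) One such instance trains the residual BN network and the plain LN network to expected accuracy $0.9$ in one step, using polynomially many samples.

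## 5 Conclusions and discussion

The partial blindness of one BN layer becomes, in a deep plain network, blindness to the labels that lasts for exponentially many steps. Rescaling the gradients does not cure it. On the task of Section 4, shortcuts and layer normalization each give an exponential speed-up.

*Scope of the result.* The constants are not explicit and depend on the batch size, so we make no numerical claim about the depths used in [3]. The networks are fully connected and evaluated with batch statistics, and the inputs are nearly orthonormal. Noiseless SGD, momentum, trainable affine parameters, and cross-entropy in Case 2 remain open.

## A Overview

Appendix B analyzes one layer. Appendix C proves Lemmas 1–3, Appendix D the lower bound, and Appendix E the results of Section 4.

In Lemmas 1 and 2 and Theorem 1, we may assume that $m$ and $L$ exceed any given constant, since the claims are otherwise trivial. We may also assume unit variance. Indeed $o(\sqrt v\,W)=\sqrt v\,o(W)$, and this factor can be absorbed into the loss, the score and the update rule.

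## B Preliminary: one BN–ReLU layer

For $z\in V\setminus\{0\}$, let $D_z=\mathrm{Diag}(1_{z_i>0})$, and define a map and its Jacobian on $V$:

$$F(z)=\kappa\frac{Pz_+}{\|z\|},\qquad J(z)=\frac{\kappa}{\|z\|}PD_z\Big(I-\frac{zz^\top}{\|z\|^2}\Big).$$

The map $F$ is bounded, and

$$J(z)z=0,\qquad\|J(z)\|\le\frac C{\|z\|},\qquad\|F(z)-F(\tilde z)\|\le\frac{C\|z-\tilde z\|}{\|z\|}.\tag{3}$$

The first identity is the blind direction studied in [2].

Let $g$ be standard Gaussian on $V$. The map $F$ commutes with permutations of coordinates. The only vector of $V$ fixed by all permutations is $0$, and the only operators on $V$ commuting with them are scalars. Hence $\mathbb EF(g)=0$, and we choose $\kappa>0$ so that $\mathbb EF(g)F(g)^\top=I$.

BN ignores centering and positive scaling. So, without changing any $H_l$, we redefine

$$Z_1=W_1XP,\qquad A_l=F(Z_l)\ \text{(row by row)},\qquad Z_{l+1}=m^{-1/2}W_{l+1}A_l .$$

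A hat places the two batches side by side, as in $\hat Z_l=[Z_l,Z_l']$, $\hat z=(z,z')$ and $\hat F=(F(z),F(z'))$. Put $K_l=\hat A_l^\top\hat A_l/m$. Given the earlier layers, the rows of $\hat Z_{l+1}$ are i.i.d. $N(0,K_l)$. Thus $K_{l+1}$ is an average of $m$ bounded i.i.d. terms with mean

$$\mathcal T(K_l),\qquad\text{where }\ \mathcal T(K)=\mathbb E_{\hat z\sim N(0,K)}\hat F\hat F^\top.$$

The map $\mathcal T$ fixes $I$. It is smooth on positive definite matrices, and continuous wherever both diagonal blocks are nonzero.

Finally, let $\Pi_z$ be the orthogonal projection onto $\{v\in V:D_zv=0\}$. Then

$$\Pi_zJ(z)=0,\qquad\Pi_zF(z)=0.\tag{4}$$

**Lemma 4.** All expectations below are over standard Gaussians.

(i) $\mathbb E[Fg^\top]=\mathbb EJ=\sqrt a\,I$ with $0<a<1$, and $\mathbb EJJ^\top=\chi I$ with $\chi>1$. Also, $\mathbb E(e^\top Jv)^2>0$ for all nonzero $e,v\in V$.

(ii) The map $\mathcal R(E)=\mathbb E[J(g)Eg\,F(g)^\top]$, acting on operators $E$ on $V$, has operator norm less than $1$. With $\theta_0=\max(a,\|\mathcal R\|_{\rm op})<1$, we have $\|D\mathcal T(I)\|_{\rm op}\le\theta_0$. Moreover, $D\mathcal T(I)$ multiplies the off-diagonal block by $a$.

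(iii) The iterates $\mathcal T^l$ converge to $I$ uniformly on $\mathcal K$.

(iv) The map $\mathcal L(Y)=\mathbb E[\hat F\hat F^\top Y\Pi_z]$ on $2k\times k$ matrices is self-adjoint and positive semidefinite. Its kernel is spanned by $Y_0=\binom I0$.

*Proof.* We use the following fact twice.

($*$) For $e,v\ne0$, the function $e^\top F$ is not invariant under translations along $v$.

Otherwise, letting $t\to\infty$ in $e^\top F(z+tv)=e^\top F(z)$ would show that $e^\top F$ is constant. But its variance is $\|e\|^2$.

**(i)** Expand $F=\sum_{p\ge1}F_p$ by Hermite degree. By symmetry $\mathbb EF_pF_p^\top=a_pI$, where $\sum_pa_p=1$. Put $a=a_1$. It is positive because $\langle F(g),g\rangle>0$, and it is less than $1$ because $F$ is not linear. Gaussian integration by parts gives the first identity. Also $\chi=\sum_ppa_p>1$. The last claim follows from ($*$).

**(ii)** View $E$ as an $n\times n$ matrix with $E=PEP$. Put

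$$\mathcal S(E)=\mathbb E[PD_gEg\,(Pg_+)^\top],\qquad \mathcal S(I)=\mathbb E[(Pg_+)(Pg_+)^\top]=sI,$$

so that $\kappa^2=k/s$. Integration by parts gives

$$\mathbb E[(g^\top Eg)(Pg_+)(Pg_+)^\top]=s(\operatorname{tr}E)I+\mathcal S(E)+\mathcal S(E)^\top.$$

The radius and direction of $g$ are independent, with $\mathbb E\|g\|^2=k$ and $\mathbb E\|g\|^4=k(k+2)$. Therefore

$$s\,\mathcal R(E)=\mathcal S(E)-\frac{s(\operatorname{tr}E)I+\mathcal S(E)+\mathcal S(E)^\top}{k+2}.\tag{5}$$

Distinct coordinates of $g$ have correlation $-1/k$. Let

$$p_1=\mathbb P(g_1>0,g_2>0)<\tfrac14,\qquad p_2=\frac{\sqrt{1-k^{-2}}}{2\pi},\qquad p_3=\tfrac12-p_1-p_2>0 .$$

By another integration by parts, $\mathbb E[1_{g_i>0}(Eg)_i(g_{i'})_+]$ equals $p_1E_{ii'}+p_2E_{ii}$ for $i\ne i'$, and $E_{ii}/2$ for $i=i'$. Since $P\mathbf 1=0$, it follows that

$$\mathcal S(E)=p_1E+p_3\,P\,\mathrm{Diag}(E_{11},\dots,E_{nn})\,P.$$

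The map $E\mapsto P\,\mathrm{Diag}(E_{ii})P$ is self-adjoint and positive semidefinite. Its nonzero eigenvalues are those of the entrywise square $P\circ P=(1-2/n)I_n+\mathbf 1\mathbf 1^\top/n^2$. They are $k/n$, attained only at multiples of $E=I$, and $(n-2)/n$.

So $s=p_1+p_3k/n$, and on traceless matrices the eigenvalues of $\mathcal S$ lie in $(0,s)$. By (5), $\mathcal R$ vanishes at $I$. It equals $\mathcal S/s$ on antisymmetric matrices and $\frac k{k+2}\mathcal S/s$ on traceless symmetric matrices. These subspaces are orthogonal and invariant, so $\|\mathcal R\|_{\rm op}<1$.

On a diagonal block, $D\mathcal T(I)$ acts by $E\mapsto(\mathcal R(E)+\mathcal R(E)^\top)/2$. When $K_{12}=0$, the block $\mathcal T(K)_{12}$ is a product of two means that both vanish at $I$, so it has zero derivative in the diagonal directions.

Now let both diagonal blocks be $I$, and put $\rho=\|K_{12}\|_{\rm op}$. Conditioning on $z'$ preserves Hermite degree and has norm at most $\rho^p$ in degree $p$. Hence

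$$\|\mathcal T(K)_{12}-aK_{12}\|_{\rm op}\le(1-a)\rho^2.\tag{6}$$

This completes (ii).

**(iii)** The map $\mathcal T$ preserves identity diagonal blocks. By (6) and compactness, it suffices to prove $\|\mathcal T(K)_{12}\|_{\rm op}<1$ for $K\in\mathcal K$.

Equality would give unit vectors with $e^\top F(z)=e'^\top F(z')$ almost surely. Given $z'$, the covariance of $z$ is $I-K_{12}K_{12}^\top$, which is nonzero. Since $z$ has full support and $F$ is continuous away from $0$, the function $e^\top F$ would be invariant along the range of this matrix. This contradicts ($*$).

**(iv)** For $Y=\binom{Y_1}{Y_2}$, independence of $z$ and $z'$ gives

$$\langle Y,\mathcal LY\rangle=\mathbb E\|\Pi_zY_1^\top F(z)\|^2+\mathbb E\|\Pi_zY_2^\top\|^2 .$$

Suppose that this is zero. Then $Y_2=0$, because $\mathbb E\Pi_z$ is a positive scalar.

Consider the open cone on which only $z_i$ is positive. There $F(z)$ is a positive multiple of $Pe_i$, and $\Pi_z$ projects onto $(Pe_i)^\perp$. So each $Pe_i$ is an eigenvector of $Y_1^\top$. The only linear relation among these $n$ vectors is that their sum is zero, which forces $Y_1$ to be scalar. Conversely, $\mathcal LY_0=0$ by (4). ∎

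## C Proofs of Lemmas 1, 2 and 3

### C.1 Proof of Lemma 1: the forward pass

Let $\mathcal B=\{K:\|K-I\|\le r\}$. Choose $r\le1/2$ so small that $\|D\mathcal T\|_{\rm op}\le\theta<1$ on $\mathcal B$ and the smallness requirements of C.2 hold. Since $k\ge5$, the quantities $\mathbb E(1+\|\hat z\|^4)\|z\|^{-4}$ and $\mathbb E\|z\|^{-4}\|z'\|^{-4}$ are bounded under $N(0,K)$, uniformly over $K\in\mathcal B$.

By Hoeffding's inequality, $K_{l+1}$ lies within any fixed tolerance of $\mathcal T(K_l)$ with probability $1-Ce^{-cm}$. By Lemma 4(iii), there is $l_0$ such that $\mathcal T^{l_0}(\mathcal K)$ lies within $r/2$ of $I$. The map $\mathcal T$ is uniformly continuous near the compact set of covariances with identity diagonal blocks, and it maps $\mathcal B$ into the ball of radius $\theta r$. So there is $r_0>0$ such that every admissible pair satisfies

$$\mathbb P(K_l\in\mathcal B\text{ for all }l_0\le l\le L)\ge1-CLe^{-cm}.\tag{7}$$

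Start a reference chain at $\tilde K_{l_0}=I$. It also satisfies (7). Couple the two chains by using rows $K_l^{1/2}\hat g$ and $\tilde K_l^{1/2}\hat g$ with the same standard Gaussians $\hat g$.

Suppose that both matrices lie in $\mathcal B$. Then $K_{l+1}-\tilde K_{l+1}$ is an average of $m$ i.i.d. terms. Their mean has norm at most $\theta\|K_l-\tilde K_l\|$, and by (3) their second moment is at most $C\|K_l-\tilde K_l\|^2$. Conditionally on the past,

$$\mathbb E\|K_{l+1}-\tilde K_{l+1}\|^2\le(\theta^2+C/m)\|K_l-\tilde K_l\|^2.$$

Restricted to the event that neither chain leaves $\mathcal B$, the expected distance at layer $j-1$ is thus at most $Ce^{-cL}$.

For $K,\tilde K\in\mathcal B$, Pinsker's inequality bounds the total variation distance between $N(0,K)^{\otimes m}$ and $N(0,\tilde K)^{\otimes m}$ by $C\sqrt m\|K-\tilde K\|$. So the law of $\hat Z_j$ is within $C\varepsilon$ of its law in the reference chain. Finally, $(H_j,H_j')$ is a function of $\hat Z_j$. ∎

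### C.2 Proof of Lemma 2: the backward pass

***Step 1: back-propagation as a Markov chain.*** Let $\Delta_l=\partial\,\mathrm{Loss}/\partial Z_l$. Index the neurons of layer $l$ by $\nu$, write $J_\nu=J(z_\nu)$, and let $\mathrm{avg}$ denote the average over $\nu$. For $l<L$, row $\nu$ of $\Delta_l$ is $J_\nu^\top B_\nu$, where $B=m^{-1/2}W_{l+1}^\top\Delta_{l+1}$. Also $\nabla_{l+1}=m^{-1/2}\Delta_{l+1}A_l^\top$. Scale invariance of BN gives

$$\langle Z_l,\Delta_l\rangle=\langle Z_l',\Delta_l'\rangle=0\qquad(l\le L).\tag{8}$$

Let $\mathcal F$ be generated by both forward passes and $W_{L+1}$. Let $\Pi$ project $\mathbb R^m$ onto the orthogonal complement of the columns of $\hat A_l$. Given the earlier layers, $W_{l+1}\Pi$ is independent of $W_{l+1}(I-\Pi)$, and it never enters the forward passes.

Hence, given $\mathcal F$, the matrices $W_2,\dots,W_L$ are independent, and each $W_{l+1}\Pi$ keeps its Gaussian law. So $\hat\Delta_L,\hat\Delta_{L-1},\dots$ is a Markov chain on pairs satisfying (8). Write

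$$(Q_l\psi)(\hat\Delta_{l+1})=\mathbb E[\psi(\hat\Delta_l)\mid\hat\Delta_{l+1},\mathcal F].$$

A step is linear in each block. When studying one step, we therefore rescale so that $\|\Delta_{l+1}\|=\|\Delta'_{l+1}\|=1$. Put

$$S=\hat\Delta_{l+1}^\top\hat\Delta_{l+1},\qquad \hat M=[M,M']=\hat Z_{l+1}^\top\hat\Delta_{l+1}.$$

If $K_l$ is invertible, then in conditional law

$$\hat B=m^{-1}\hat A_lK_l^{-1}\hat M+m^{-1/2}\,\Pi\Gamma,\tag{9}$$

where $\Gamma$ has i.i.d. $N(0,S)$ rows.

***Step 2: typical forward passes.*** Use Lemma 4(i) to choose a small $\varepsilon_1>0$ and constants $\chi_1>1$, $c_1>0$ such that the standard Gaussian expectations satisfy the following inequalities strictly:

$$\mathrm{avg}\,[JJ^\top1_{\|z\|\ge\varepsilon_1}]\succeq\chi_1I,\qquad\mathrm{avg}\,[(e^\top Jv)^21_{\|z\|\ge\varepsilon_1}]\ge c_1\quad\text{for all unit }e,v.\tag{10}$$

Let $\mathcal E$ be the event in (7), intersected with the event that every layer $l_0<l\le L$ satisfies $\|\hat Z_l\|^2\le4km$ and satisfies (10) for both batches. The truncated functions are bounded. For small $r$, Hoeffding's inequality and the chi-square tail bound give $\mathbb P(\mathcal E^c)\le CLe^{-cm}$. On $\mathcal E$ we have $\|\hat M\|\le C\sqrt m$.

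Call layer $l$ *regular* if the averages of

$$\hat z\otimes\hat F\otimes J,\quad J\otimes J',\quad\|J\|^2,\quad\|\hat z\|^2\|J\|^2,\quad\|J\|^2\|J'\|^2,\quad\hat F\otimes\hat F\otimes\Pi_z,$$

and of their versions with the batches exchanged, are within $\varepsilon_0$ of their standard Gaussian expectations. Here $\varepsilon_0$ is a small constant, and $r$ is then chosen small compared with it. These functions have bounded second moments, so Chebyshev's inequality gives

$$\mathbb P(\text{layer }l\text{ is not regular}\mid\text{earlier layers})\le C/m\qquad\text{if }K_{l-1}\in\mathcal B.\tag{11}$$

All one-step estimates below are conditional on $\mathcal F$ and $\hat\Delta_{l+1}$. They hold on $\mathcal E$, for $l_0<l<L$.

***Step 3: growth, and part (a).*** Obtain $\Delta^\circ$ from $\Delta_l$ by deleting the rows with $\|z_\nu\|<\varepsilon_1$. By (9), $\Delta^\circ$ is an affine, $C/\sqrt m$-Lipschitz function of a standard Gaussian, and $\mathbb E\|\Delta^\circ\|^2\le C$. The deterministic term in (9) can only increase second moments, and $\sum_\nu(1-\Pi_{\nu\nu})=2k$. Hence (10) gives

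$$\mathbb E\|\Delta^\circ\|^2\ge\chi_1-C/m,\qquad\mathbb E\|\Delta^\circ v\|^2\ge c_1-C/m\quad(\|v\|=1).$$

Apply Gaussian concentration to $\|\Delta^\circ\|$, and to $\|\Delta^\circ v\|$ for $v$ in a fixed fine net. For some $\chi_2>1$, with probability $1-Ce^{-cm}$,

$$\|\Delta_l\|\ge\chi_2,\qquad s_{\min}(\Delta_l)\ge c.\tag{12}$$

This argument applies to each batch separately.

For the output layer, let $h=\mathrm{ReLU}\circ\mathrm{BN}$. On the cone where only $z_i$ is positive, $h$ is a nonconstant multiple of $e_i$. So no nonzero linear functional of $h$ is constant, and $\mathbb E[Dh\,Dh^\top]\succ0$ on $\mathbb R^n$.

Write $\Delta_{L+1}=\partial_o\mathrm{Loss}$, and let $w_\nu$ be the columns of $W_{L+1}$. Then $\|\Delta_L\|^2=\sum_\nu\|Dh(z_\nu)^\top\Delta_{L+1}^\top w_\nu\|^2$. Apply truncation and Hoeffding's inequality to the coefficients of this quadratic form. When $K_{L-1}\in\mathcal B$, with probability $1-Ce^{-cm}$ we obtain

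$$\|\Delta_L\|\ge c\sqrt m\,\|\Delta_{L+1}\|\ge c\|\nabla_{L+1}\|.$$

On $\mathcal E$, the norms $\|\nabla_l\|$ and $\|\Delta_l\|$ agree up to constant factors for $l_0<l\le L$. By (12) and a union bound, $\|\Delta_l\|\ge\chi_2\|\Delta_{l+1}\|$ for all $l_0<l<L$, except with probability $CLe^{-cm}$. This proves (a).

***Step 4: a drift inequality.*** In terms of the rescaled state, define

$$\mathcal V_{l+1}=\sqrt m\,\|S_{12}\|+C_2\|\hat M\|+\min\Big(\sqrt m,\ \frac1{s_{\min}(\Delta_{l+1})}+\frac1{s_{\min}(\Delta_{l+1}')}\Big),$$

where $C_2\ge1$ is chosen below. Set $\mathcal V_{l+1}=0$ if a block vanishes. On $\mathcal E$ we have $\mathcal V_{l+1}\le C\sqrt m$. We claim that, for a regular layer $l$,

$$Q_l\mathcal V_l\le\theta_2\mathcal V_{l+1}+C_3,\qquad\text{with }\theta_2<1.\tag{13}$$

First consider $\hat Z_l^\top\Delta_l=\sum_\nu\hat z_\nu B_\nu^\top J_\nu$. Its mean is $\mathrm{avg}[\hat z\hat F^\top K_l^{-1}MJ]$. Its variance is at most $C\,\mathrm{avg}\|\hat z\|^2\|J\|^2\le C$.

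Write $M=\binom{M_1}{M_2}$. Under the standard Gaussian, $\mathbb E[\hat z\hat F^\top MJ]$ has blocks $\mathbb E[zF^\top M_1J]$ and $aM_2$. The inner product of the first block with a matrix $E$ is $\operatorname{tr}(M_1\mathcal R(E^\top))$. So the whole matrix has norm at most $\theta_0\|M\|$. For small $\varepsilon_0$ and $r$, with $\theta_1=(1+\theta_0)/2$, we get

$$\mathbb E\|\hat Z_l^\top\hat\Delta_l\|\le\theta_1\|\hat M\|+C.\tag{14}$$

Next rewrite (9) as

$$\hat B=m^{-1}\hat A_lK_l^{-1}\tilde M+m^{-1/2}\Gamma,\qquad\tilde M=\hat M-m^{-1/2}\hat A_l^\top\Gamma.$$

We have $\mathbb E\|\tilde M\|^2\le\|\hat M\|^2+C$, and each row of the first term has norm at most $C\|\tilde M\|/m$. In particular $\mathbb E\|\hat\Delta_l\|^2\le C$.

Expand $\Delta_l^\top\Delta_l'=\sum_\nu J_\nu^\top B_\nu B_\nu'^\top J_\nu'$ accordingly. The term without $\tilde M$ has mean $\mathrm{avg}[J^\top S_{12}J']$, whose norm is at most $(a+C\varepsilon_0)\|S_{12}\|$. Its variance is at most $C/m$, by independence of the rows of $\Gamma$. The other terms have expected norm at most

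$$C(\|\hat M\|+1)/\sqrt m+C(\|\hat M\|+1)^2/m.$$

Since $\|\hat M\|\le C\sqrt m$, there is $C_1\ge1$ such that

$$\sqrt m\,\mathbb E\|\Delta_l^\top\Delta_l'\|\le\theta_1\sqrt m\|S_{12}\|+C_1\|\hat M\|+C.\tag{15}$$

When (12) holds for both batches, rescaling the new state only decreases the quantities in (14) and (15), and the third term of $\mathcal V_l$ is at most $C\|\hat\Delta_l\|$. The failure of (12) contributes at most $C\sqrt m\,e^{-cm}$. Taking $C_2=2C_1/(1-\theta_1)$ and $\theta_2=(1+\theta_1)/2$ proves (13).

***Step 5: one step can forget the sign.*** Let $\tau$ negate the second block of a matrix, and put $R=2C_3/(1-\theta_2)$. Suppose that layer $l$ is regular, both blocks are nonzero, and $\mathcal V_{l+1}\le R$.

The deterministic term in (9) is orthogonal to the noise, so it reveals the sign of $\Delta'_{l+1}$. We hide it in directions that the Jacobians discard.

The self-adjoint map $Y\mapsto\mathrm{avg}[\hat F\hat F^\top Y\Pi_z]$ kills $Y_0$, by (4), and is within $C\varepsilon_0$ of $\mathcal L$. By Lemma 4(iv), it has a bounded inverse on $Y_0^\perp$. Identity (8) says exactly that $M\perp Y_0$. So we can solve

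$$\mathrm{avg}[\hat F\hat F^\top Y\Pi_z]=M,\qquad\|Y\|\le C\|M\|.$$

Let $N$ have rows $N_\nu=\Pi_{z_\nu}Y^\top\hat F_\nu/m$. Then

$$J_\nu^\top N_\nu=0,\qquad\hat A_l^\top N=M,\qquad\|N\|\le C\|M\|/\sqrt m.$$

Construct $N'$ in the same way, and put $\Gamma_0=\sqrt m\,(m^{-1}\hat A_lK_l^{-1}\hat M-\hat N)$. Then $\hat A_l^\top\Gamma_0=0$ and $\|\Gamma_0\|\le CR$. Thus (9) becomes

$$\hat B=\hat N+m^{-1/2}\Pi(\Gamma+\Gamma_0).$$

The Jacobians kill $\hat N$. Therefore $\hat\Delta_l$ is the image of $\Gamma+\Gamma_0$ under a linear map that commutes with $\tau$.

For large $m$, the bound $\mathcal V_{l+1}\le R$ gives $\|S_{12}\|\le R/\sqrt m$ and $S\succeq I/(2R^2)$. Let $\mu$ be the Gaussian law of $\Gamma+\Gamma_0$. Then

$$\mathrm{KL}(\mu\,\|\,\tau\mu)\le C\big(m\|S_{12}\|^2+\|\Gamma_0\|^2\big)\le C.$$

By the Bretagnolle–Huber inequality, the $\tau$-invariant measure $\min(\mu,\tau\mu)$ has mass at least $\frac12e^{-\mathrm{KL}}\ge\pi_0$. The constant $\pi_0>0$ does not depend on $m$.

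***Step 6: contraction, and part (b).*** Put $\beta=\pi_0/(2C_3)$ and $\|\psi\|_{(l)}=\sup|\psi|/(1+\beta\mathcal V_l)$. The operator $Q_l$ preserves the class of functions that are odd in each block, and such functions vanish when a block is zero. Take $\psi$ in this class with $\|\psi\|_{(l)}\le1$, and let layer $l$ be regular.

If $\mathcal V_{l+1}\le R$, the $\tau$-invariant part found in Step 5 contributes nothing to $Q_l\psi$. By (13),

$$|Q_l\psi|\le1-\pi_0+\beta Q_l\mathcal V_l\le1-\pi_0/2+\beta\theta_2\mathcal V_{l+1}.$$

If $\mathcal V_{l+1}>R$, then (13) gives $|Q_l\psi|\le1+\beta\frac{1+\theta_2}2\mathcal V_{l+1}$.

In both cases $\|Q_l\psi\|_{(l+1)}\le\theta_*$ for a constant $\theta_*<1$. For a layer that is not regular, we use $\|Q_l\psi\|_{(l+1)}\le\sup|\psi|\le C\sqrt m$. Let $\Theta_l$ equal $\theta_*$ or $C\sqrt m$ accordingly.

Now take $\psi$ from the statement. The gradients $\nabla_{\le j}$ and $\nabla'_{\le j}$ are linear in $\Delta_j$ and $\Delta_j'$ respectively, with coefficients determined by $\mathcal F$ and $W_2,\dots,W_j$. Averaging over these matrices given $\mathcal F$ produces a function of $\hat\Delta_j$ that is bounded by $1$ and odd in each block. Applying $Q_j,\dots,Q_{L-1}$ gives, on $\mathcal E$,

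$$|\mathbb E[\psi\mid\mathcal F]|\le C\sqrt m\prod_{l=j}^{L-1}\Theta_l .$$

Finally, $1_{\mathcal E}\le\prod_{l=j}^{L-1}1_{K_{l-1}\in\mathcal B}$. Successive conditioning with (11) yields

$$\mathbb E\Big[1_{\mathcal E}\prod_{l=j}^{L-1}\Theta_l\Big]\le(\theta_*+C/\sqrt m)^{L-j}\le Ce^{-cL}.$$

Adding $\mathbb P(\mathcal E^c)$ proves (b). ∎

### C.3 Proof of Lemma 3: the mini-batch fluctuations

Put $\rho_t=\sqrt{1-s_t^2}$. The pair $(U_t,\xi_t+\zeta_t)$ has density $f_t(u)+e_t(u,x)$ with respect to $\gamma\otimes\gamma$, where

$$e_t(u,x)=f_t(u)\Big(\mathbb E\big[e^{\langle\zeta_t,x\rangle-\|\zeta_t\|^2/2}\mid U_t=u\big]-1\Big).$$

The hypotheses give $\|e_t\|_2^2\le\|f_t\|_2^2/6$. They also show that $e_t$ has no Hermite component of degree $0$ or $1$ in $x$. By induction, every $f_t$ exists and lies in $L^2(\gamma)$.

Let $f_{t,p}$ and $e_{t,p}$ be the norms of the components of total degree $p\ge1$. Take $h$ of unit norm and pure Hermite degree $p$. Then

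$$\langle f_{t+1},h\rangle=\rho_t^p\langle f_t,h\rangle+\langle e_t,\,h(\rho_tu+s_tx)\rangle .$$

By the Hermite addition formula, $h(\rho_tu+s_tx)$ has total degree $p$, and its component of degree $i$ in $x$ has squared norm $\mathbb P(\mathrm{Bin}(p,s_t^2)=i)$. Only $i\ge2$ contributes. In particular $f_{t,1}=0$ for all $t$.

Fix $p\ge2$ and put $x_t=1-\rho_t^p$. Conditioning on the first success gives

$$\mathbb P(\mathrm{Bin}\ge2)\le\mathbb P(\mathrm{Bin}\ge1)^2=(1-\rho_t^{2p})^2\le4x_t^2.$$

Thus $f_{t+1,p}\le(1-x_t)f_{t,p}+2x_te_{t,p}$. Squaring and using convexity,

$$f_{t,p}^2\le\frac{f_{t,p}^2-f_{t+1,p}^2}{x_t}+4e_{t,p}^2.\tag{16}$$

Let $\omega_t=\prod_{u<t}\min(1,s_{u+1}^2/s_u^2)$. The function $v\mapsto1-(1-v)^{p/2}$ is concave, increasing and zero at $0$. So $x_{t+1}/x_t\ge\omega_{t+1}/\omega_t$, and $\omega_t/x_t$ is nonincreasing.

Multiply (16) by $\omega_t$ and sum over $t\le T$. Since $f_{0,p}=0$, summation by parts shows that the difference terms have a nonpositive sum. Summing over $p$ gives

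$$\sum_{t\le T}\omega_t(\|f_t\|_2^2-1)\le\frac46\sum_{t\le T}\omega_t\|f_t\|_2^2 .$$

The lemma follows because $\omega_T\le\omega_t\le1$. ∎

## D Proofs of Theorems 1 and 2

### D.1 Proof of Theorem 1

For two independent batches, $\|\bar G(W)\|^2=\mathbb E\langle G,G'\rangle$. The same identity holds for any subset of the layers. Inadmissible pairs contribute at most $C\delta$ to every estimate below.

*Case 1.* Let $G^\circ$ equal $\nabla_{\le j}/\max(\vartheta,\|\nabla_{\le j}\|)$ on the first $j$ layers and zero on the others. The triangle inequality gives $\|G-G^\circ\|\le2\|\nabla_{>j}\|/\|\nabla\|$ whenever $\nabla\ne0$. So Lemma 2(a) gives $\mathbb E\|G-G^\circ\|^2\le C(\delta+\varepsilon)$. Lemma 2(b), applied to $\langle G^\circ,G'^\circ\rangle$, gives $\mathbb E_W\|\mathbb E_{\mathcal D}G^\circ\|^2\le C(\delta+\varepsilon)$. These two bounds prove the claim.

*Case 2.* For the lower layers, apply Lemma 2(b) to $\langle G_{\le j},G'_{\le j}\rangle$.

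For the upper layers, $\langle G_{>j},G'_{>j}\rangle$ is a bounded function of $(H_j,H_j')$, the upper weights and $(y,y')$. It is odd in $y'$. By Lemma 1, replacing $(H_j,H_j')$ by an independent draw from $\pi$ changes its expectation by at most $C(\delta+\varepsilon)$. After this replacement, $y'$ is symmetric and independent of the other arguments, so the expectation is zero.

*The advantage.* Write $\mathrm{Adv}(W)^2$ as the expected product of two independent copies of $\mathrm{score}(o,y)-\mathrm{score}(o,y^*)$, and make the same replacement. Exchanging $y$ and $y^*$ then preserves the law and reverses the sign of the product. ∎

### D.2 Proof of Theorem 2

Define

$$v_{t+1}=(1-\lambda)^2v_t+\eta^2\sigma^2,\qquad s_t^2=\eta^2\sigma^2/v_{t+1},\qquad U_t=W^t/\sqrt{v_t}.$$

Then (2) is the recursion of Lemma 3 with shift $-(\sigma b)^{-1}\sum_iG_i$. Let $\tilde U_t$ be the chain that instead uses the centered shift

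$$\zeta_t=-(\sigma b)^{-1}\sum_{i=1}^b(G_i-\bar G),$$

evaluated at its own state.

We check the exponential moment, conditionally on that state. Since $\|G_i\|\le1$, Hoeffding's lemma gives $\mathbb Ee^{\langle\zeta,v\rangle}\le e^{\|v\|^2/(2\sigma^2b)}$. Put $u=1/(2\sigma^4b^3)$, let $E_i=G_i-G_i'$ be differences of independent copies, and let $\epsilon_i$ be independent random signs. By symmetrization,

$$\mathbb Ee^{\langle\zeta,\zeta'\rangle}\le\mathbb Ee^{u\|\sum_i(G_i-\bar G)\|^2}\le\mathbb Ee^{u\|\sum_i\epsilon_iE_i\|^2}.$$

Write $e^{u\|v\|^2}=\mathbb E_ge^{\sqrt{2u}\langle g,v\rangle}$ with $g$ standard Gaussian, and average over the signs. Since $\|E_i\|\le2$ and $\sigma^2b\ge4$, the last expectation is at most

$$\mathbb E\det\Big(I-2u\sum_iE_iE_i^\top\Big)^{-1/2}\le(1-8ub)^{-1/2}\le(3/4)^{-1/2}<7/6 .$$

The sequence $v_t$ is monotone, and $v_{T+1}\le(T+1)v_1$. So the product in Lemma 3 is at most $T+1$. By Cauchy–Schwarz, the densities $f_t$ of $\tilde U_t$ satisfy

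$$\sum_{t\le T}\|f_t\|_2\le\sqrt3\,(T+1)^{3/2}.\tag{17}$$

From a common state, the transition laws of $U$ and $\tilde U$ differ by at most $\|\bar G\|/\sigma$ in total variation, because their Gaussian noises differ by a shift of this length. Couple the chains maximally until they first disagree. The probability in the theorem is then at most

$$\sum_{t\le T}\mathbb E\left[\frac{\|\bar G(\sqrt{v_t}\,\tilde U_t)\|}\sigma+\frac{|\mathrm{Adv}(\sqrt{v_t}\,\tilde U_t)|}\alpha\right].$$

By Cauchy–Schwarz and Theorem 1, the term with index $t$ is at most $C\|f_t\|_2(\sigma^{-1}+\alpha^{-1})\sqrt{\delta+\varepsilon}$. Now apply (17). ∎

### D.3 Verification of Example 2

Let $O_{ii'}=1$ when sample $i$ of $X$ is sample $i'$ of $X'$, and $O_{ii'}=0$ otherwise. Then $K_0$ is within $r_0$ of the covariance with identity diagonal blocks and off-diagonal block $POP$.

If the batches differ as sets, then $Oe_{i'}=0$ for some $i'$. The vector $O\mathbf 1$ has entries in $\{0,1\}$, so

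$$\|POPe_{i'}\|=\|PO\mathbf 1\|/n\le1/(2\sqrt n)\le\|Pe_{i'}\|/2.$$

Hence the pair is admissible. ∎

## E Proofs of Theorem 3 and Corollary 1

### E.1 Proof of Theorem 3

We write $O_1(x)$ for a random term with expected norm at most $Cx$.

The hidden weights receive only noise. After a common rescaling, which changes neither network's $H_L$, they are standard Gaussian and have correlation $\rho\ge1-2/\sqrt m$ with their initial values. The output gradient is $-H_LPy$, whose norm is at most $n\sqrt m$, so it is never clipped.

For a fresh batch $X$ and an independent batch $(X',y')$, put

$$\Omega=P\,H_L(X;W^1)^\top H_L(X';W^0)\,P/m.$$

The output after one step satisfies

$$\frac n{\eta\sqrt m}Po=\mathbb E_{X',y'}[\Omega y']+O_1\big(b^{-1/2}+\eta^{-1}+\sigma\big).\tag{18}$$

The three errors come from sampling, from the initial output weights, and from the noise. Their sum is $O_1(m^{-1/4})$.

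We show that a positive multiple of $Po$ equals $Py$ up to an error of expected norm at most $1/(10n)$. This suffices. If both labels occur, then $y_i(Py)_i\ge2/n$ for every $i$. By Markov's inequality, all predictions are correct with probability at least $1-2^{1-n}-1/20>0.9$.

***The LN network.*** Let

$$\phi(\cos t)=\frac{\sin t+(\pi-t)\cos t}\pi$$

be the arc-cosine kernel [19]. It equals $2\,\mathbb E[g_+g'_+]$ for standard normals with correlation $\cos t$. It is 1-Lipschitz and has nonnegative Taylor coefficients.

Layer normalization moves a standard Gaussian vector in $\mathbb R^m$ by $O(1)$ in mean square. Suppose that the preactivations of two samples have correlation $\varrho$. By Chebyshev's inequality, both $2\langle h,h'\rangle/m$ and the cosine between their activations $h,h'$ equal $\phi(\varrho)+O_1(m^{-1/2})$. The next correlation is $\rho$ times this cosine. Induction gives

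$$\Omega=\tfrac12P\big(\phi^{\circ L}(\langle x_i,x'_{i'}\rangle)\big)_{i,i'}P+O_1(L/\sqrt m).$$

On the hypercube, $\mathbb E_{x'}[\langle x,x'\rangle^p\,\mathrm{sign}(x_1')]$ is a nonnegative multiple of $\mathrm{sign}(x_1)$. For $p=1$ the multiple is $1/d$. Hence

$$\mathbb E_{X',y'}[\Omega y']=\tfrac k2\beta_{\rm LN}Py+O_1(L/\sqrt m),\qquad\beta_{\rm LN}\ge(\phi^{\circ L})'(0)/d.$$

Write $\phi^{\circ l}(0)=\cos t_l$ with $t_l\in(0,\pi/2]$. The inequality $\phi(\cos t)\ge\cos t+ct^3$ gives $t_l\le C/(l+1)$. Therefore

$$(\phi^{\circ L})'(0)=\prod_{l=0}^{L-1}(1-t_l/\pi)\ge cL^{-C}.$$

For $m\ge(Ld)^C$, all errors are as small as required.

***The residual network.*** Use the centered variables of Appendix B, in which $Z_{l+1}=Z_l+m^{-1/2}W_{l+1}F(Z_l)$. Except with probability $Ce^{-cd}$, we have $K_0\in\mathcal B$. In that case define

$$\bar K_1=K_0,\qquad\bar K_{l+1}=\frac{l\bar K_l+\mathcal T(\bar K_l)}{l+1},\qquad\Psi(K_0)=\mathcal T(\bar K_L)_{12}.$$

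Then $\|\bar K_l-I\|\le\|K_0-I\|$ for all $l$. Set $\Psi=0$ outside $\mathcal B$.

Conditionally on the past, the rows of $\hat Z_{l+1}-\hat Z_l$ are i.i.d. Gaussian. Their covariance is $K_l$ with its off-diagonal blocks multiplied by $\rho$. Using the same standard Gaussians, build ideal rows $\hat z_l^*$ with initial covariance $K_0$ and increment covariances $\mathcal T(\bar K_l)$. These rows are i.i.d. $N(0,l\bar K_l)$.

Let $u_l=\mathbb E\,\mathrm{avg}\|\hat z_l-\hat z_l^*\|^2$. By Chebyshev's inequality, $\mathrm{avg}\|z_l^*\|^{-2}\le C/l$ for both batches, with probability $1-C/m$. Then (3) and Cauchy–Schwarz give

$$\mathbb E\|K_l-\mathcal T(\bar K_l)\|^2\le Cu_l/l+C/m.$$

For $K\succeq0$ and $\tilde K\succeq I/2$, we have $\|K^{1/2}-\tilde K^{1/2}\|\le\sqrt2\,\|K-\tilde K\|$. The increments are centered given the past, and $(1-\rho)^2\le4/m$. So

$$u_1\le C/m,\qquad u_{l+1}\le(1+C/l)u_l+C/m.$$

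It follows that

$$\Omega=(n/\kappa^2)\,\Psi(K_0)+O_1(L^C/\sqrt m+e^{-cd}).\tag{19}$$

On $\mathcal B$, the derivative $D\Psi(K)$ is a product of $L$ factors of norm at most $1$. Each factor is within $C\|K-I\|$ of its value at $I$. Together with Lemma 4(ii), this gives

$$\|D\Psi(K)-D\Psi(I)\|_{\rm op}\le CL\|K-I\|,\qquad D\Psi(I)E=\beta_{\rm res}E_{12},\qquad\beta_{\rm res}=a\prod_{l=1}^{L-1}\frac{l+a}{l+1}\ge\frac aL.$$

Negate the first row of $X'$. This preserves the law of $X'$ and negates $y'$. It changes $K_0$ to a matrix $K_0^\flat$ with the same diagonal blocks and with $(K_0-K_0^\flat)_{12}=2Py(Py')^\top/d$. Since $\mathbb E\|K_0-I\|\le C/\sqrt d$ and $\mathbb E\|Py'\|^2=k$,

$$\mathbb E_{X',y'}[\Psi(K_0)y']=\tfrac12\,\mathbb E_{X',y'}\big[(\Psi(K_0)-\Psi(K_0^\flat))y'\big]=\frac{k\beta_{\rm res}}dPy+O_1(Ld^{-3/2}).$$

The relative error here is at most $CL^2/\sqrt d$. It is as small as required when $d\ge CL^4$. The same holds for the errors in (18) and (19) when also $m\ge(Ld)^C$. ∎

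### E.2 Proof of Corollary 1

For (a), let every row of $W_1$ be $e_1^\top$, and let all other weights be $1$. If both labels occur, each row of each $H_l$ is a positive multiple of the indicator of the positive class. So $Po$ is a positive multiple of $Py$.

For (b), take the accuracy as the score. Against independent labels its mean is at most $1/2$. Example 1 gives $\delta+\varepsilon\le e^{-c'L}$ for some $c'>0$ and all large $L$. Apply Theorem 2 with $c=c'/8$, $T=\lfloor e^{cL}\rfloor$ and $\alpha=e^{-cL}$.

Part (c) is Theorem 3. Its noise level $2/\sqrt m$ exceeds $e^{-cL}$ for large $L$, so that algorithm is among those covered by (b). ∎
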